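# Derivative-free cutting plane algorithms for generalized convex MINLP problems with unrelaxable integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats MINLP problems with f°-pseudoconvex functions that have no available subgradients and cannot be evaluated at fractional values of the integer variables. There are $p$ integer variables, each bounded by $R$ in absolute value. Two algorithms are given, and both use function values only to rank points.

The first algorithm is randomized. Apart from function evaluations and continuous subproblems, it runs in time $(\log 4p)^{O(p)}$ times a polynomial in the input size. The previous bound had the factor $2^{O(p^2\log p)}$. The second algorithm is deterministic and examines only $2^{O(p)}\log R$ integer assignments, but no comparable bound on its running time is claimed. Every deterministic algorithm needs at least $3^{p-1}\lfloor\log_2R\rfloor-1$ evaluations.

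Pure integer problems are solved exactly. With box-constrained continuous variables and a known Lipschitz constant, the solution is $\varepsilon$-feasible and $\varepsilon$-optimal.

**Keywords:** Nonsmooth MINLP; Generalized convexity; Derivative-free optimization; Unrelaxable integer variables; Complexity

## 1 Introduction

The extended supporting hyperplane (ESH) algorithm was shown in [7] to solve MINLP problems with a convex objective function and f°-pseudoconvex constraints. That paper records two limitations. First, the line search of ESH evaluates functions at fractional values of the integer variables, which some problems do not permit. The αECP algorithm avoids this, but it needs subgradients. Second, ESH failed repeatedly in the experiments when subgradients were replaced by finite differences.

These difficulties can occur together. If a simulation accepts only integer values of a variable, a small finite difference in that variable cannot even be formed. We study what global optimization costs in this situation.

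With subgradients, $O(p2^p\log R)$ evaluations suffice for a pure integer convex problem [3]. Less is known without them.

- Larson, Leyffer, Palkar and Wild [12] gave a finite method based on secants that are valid on cones. Its guarantee is that of complete enumeration.
- Chirkov et al. [4] studied comparisons that may involve fractional points, and proved a lower bound of order $3^p\log R$.
- Veselov, Gribanov, Zolotykh and Chirkov [19] allowed comparisons at integer points only. They use $2^{O(p^2\log p)}\log R$ comparisons and $2^{O(p^2\log p)}(\log R)^{O(1)}$ operations. These bounds are still used in the recent papers [1, 9].
- Kerger [11] obtained nearly tight bounds with binary and continuous variables, where all assignments can be enumerated.

We reduce the factor $2^{O(p^2\log p)}$ in the running time to $2^{O(p\log\log p)}$ with a randomized algorithm (Theorem 3.5). With a different algorithm, for which we prove no useful time bound, we reduce the factor in the number of evaluations to $2^{O(p)}$ (Theorem 3.10). The latter is optimal for deterministic algorithms up to the constant in the exponent (Theorem 4.1). Both algorithms allow f°-pseudoconvex objective and constraint functions. They also allow box-constrained continuous variables, if a Lipschitz constant is known and a tolerance is accepted.

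Both rest on a method for turning a ranking of $2^{O(p)}$ integer points into one linear cut. Like ESH, this method needs a suitable inner point. The first algorithm branches when it finds none, following Lenstra [13], Dadush [5], and Reis and Rothvoss [17]. The second restricts the search to a family of residue classes in which a suitable inner point continues to exist as cuts are added.

Several other ingredients are borrowed. Excluding a cone behind a bad point is the basis of [4, 12, 15, 16, 19]. Residues modulo a number polynomial in $p$ are used for integer programming in [6]. The popular-sum and packing arguments in Lemma 3.9 are standard in additive combinatorics [18].

Section 2 collects the required results. The algorithms are presented and analysed in Section 3. Section 4 contains a worst-case example and a comparison with ESH and αECP.

## 2 Preliminaries

We write $f^\circ(x;v)$ for the Clarke directional derivative and $\partial f(x)$ for the Clarke subdifferential.

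**DEFINITION 2.1.** A locally Lipschitz continuous function $f:\mathbb R^n\to\mathbb R$ is *f°-pseudoconvex* if $f(x')<f(x)$ implies $f^\circ(x;x'-x)<0$.

The following facts can be found in [2] and in [7, Section 2].

**THEOREM 2.2.** *Convex functions are f°-pseudoconvex, and so are finite maxima of f°-pseudoconvex functions. If $f$ is f°-pseudoconvex, then $\partial f(x)\ne\emptyset$. For $\xi\in\partial f(x)$, the inequality $f(x')\le f(x)$ implies $\xi^T(x'-x)\le0$, and $f(x')<f(x)$ implies $\xi^T(x'-x)<0$.*

**COROLLARY 2.3.** *Let $f$ be f°-pseudoconvex and let $x$ be a convex combination of $x_0,\dots,x_r$ with positive weights. If $f(x_i)\le f(x)$ for all $i$, then $f(x_i)=f(x)$ for all $i$.*

*Proof.* Take $\xi\in\partial f(x)$. The numbers $\xi^T(x_i-x)$ are nonpositive and have weighted mean zero. Hence none of them is negative. □

For a convex set $K$ and $x\in K$ we denote
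$$K_x=(K-x)\cap(x-K).$$
Thus $x+K_x$ is the largest subset of $K$ that is symmetric about $x$, known as a Macbeath region. The *covering radius* $\mu(K)$ of a convex body $K\subset\mathbb R^k$ is the least $t$ such that $tK+\mathbb Z^k=\mathbb R^k$.

**THEOREM 2.4.** *Let $K\subset\mathbb R^k$ be a full-dimensional rational polytope with barycenter $b$.*

(i) *$\operatorname{vol}K_b\ge2^{-k}\operatorname{vol}K$.*

(ii) *In randomized polynomial time one can sample $K$ almost uniformly and find a point of $b+\frac12K_b$.*

(iii) *In randomized time $(\log4k)^{O(k)}$ times a polynomial in the input size, one can solve an integer linear program in $k$ variables. In the same time one can find $j\ge1$ and a linear map $\Pi$ such that $\Pi\mathbb Z^k=\mathbb Z^j$ and*
$$\mu(K)^j\operatorname{vol}(\Pi K)\le(\log4k)^{O(j)}.$$

(iv) *If $\|e\|=1$, the set $\{z\in\mathbb R^d\mid\|z\|\le1,\ e^Tz\le\frac1{2d}\}$ lies in an explicit ellipsoid whose volume is at most $\exp(-\gamma/d)$ times that of the unit ball. Here $\gamma>0$ is an absolute constant.*

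*Proof.* See [14] for (i), [10] for (ii), [17] for (iii) and [8, Section 3.3] for (iv). In (iii), the projection found in [17] is written in a basis of the projected lattice. □

## 3 The algorithms

We first remove the continuous variables and describe how an integer assignment can be excluded. We then construct the cut and use it in the two algorithms.

### 3.1 The problem and the continuous subproblem

We study the problem
$$\begin{aligned}\min\quad&f(x)\\ \text{s.t.}\quad&g_m(x)\le0,\quad m=1,\dots,M,\\&x=(y,z)\in X=(P\cap\mathbb Z^p)\times B.\end{aligned}\tag{P}$$
Here $p\ge1$, $d\ge0$, $R\ge2$ is an integer, $B=[-R,R]^d$, and $P\subset[-R,R]^p$ is a rational polytope containing an integer point. The functions $f$ and $g_m$ are f°-pseudoconvex and can be evaluated only on $X$. Linear constraints involving $z$ are included among the $g_m$.

If $d\ge1$, we are given a tolerance $\varepsilon>0$ and a common Lipschitz constant $L>0$ of the functions with respect to $z$ on $X$. If $d=0$, we take $\varepsilon=0$. Let $F=\max_mg_m$ and
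$$\Psi(x)=\big(\max\{F(x),\varepsilon\},\ f(x)\big).$$
These pairs are ordered lexicographically. A point is *better* than another if its pair is strictly smaller, and *worse* if its pair is strictly larger.

**LEMMA 3.1.** *Let $x,x_0,\dots,x_r\in X$, where $x$ is a convex combination of $x_0,\dots,x_r$ with positive weight on $x_0$. If $\Psi(x_i)\le\Psi(x)$ for all $i\ge1$, then $\Psi(x_0)\ge\Psi(x)$.*

*Proof.* Omit the points of zero weight and suppose that $\Psi(x_0)<\Psi(x)$. The first components of all the pairs coincide. This is clear if $F(x)\le\varepsilon$, and otherwise it follows from Corollary 2.3 applied to $F$. Thus $f(x_i)\le f(x)$ for all $i$ and $f(x_0)<f(x)$, which contradicts Corollary 2.3. □

Apart from the Lipschitz constant, this is the only property of the functions that we use. For $d=0$ it is the defining property of the discrete convic functions of [19], so our results also hold for that class.

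The next lemma is a variant of the pyramid methods of [15, 16]. We include a proof because we need it under the assumption of Lemma 3.1 alone.

**LEMMA 3.2.** *Let $d\ge1$, $u\in P\cap\mathbb Z^p$ and $0<\delta\le1$. With $O(d^6\log(2d)\log(dR/\delta))$ evaluations in $\{u\}\times B$, one can find a point $x(u)$ of this set such that*
$$\{z\in B\mid\Psi(u,z)<\Psi(x(u))\}$$
*contains no ball of radius $\delta$.*

*Proof.* We suppress $u$. Evaluate any point of $B$. We maintain an ellipsoid containing all points of $B$ that are better than every evaluated point, starting with the ball circumscribed about $B$.

Choose coordinates in which the ellipsoid is the unit ball, and put $\rho=1/(8d)$ and $\theta=1/(4d^{3/2})$. If $B$ does not contain the concentric ball of radius $\rho$, a facet of $B$ gives a cut as in Theorem 2.4 (iv). Otherwise, evaluate the $2d$ points of norm $\rho$ on the coordinate axes and let $z$ be a worst one.

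Write $z=re$ with $r>0$ and $\|e\|=1$. Extend $e$ to an orthonormal basis $e,b_1,\dots,b_{d-1}$, and evaluate
$$(1-\theta^2)z+\theta rb,\qquad b\in\{0,\pm b_1,\dots,\pm b_{d-1}\}.\tag{1}$$
If one of these points is worse than $z$, replace $z$ by it and repeat.

Each replacement multiplies $r^2$ by at most $1-\theta^2/2$. After a replacement, Lemma 3.1 shows that $z$ is outside the convex hull of the initial $2d$ points, so $r\ge\rho/\sqrt d$. Hence there are $O(d^3\log2d)$ replacements.

At the end no point in (1) is worse than $z$. By Lemma 3.1, no point $z+v\in B$ with
$$e^Tv\ge\theta\sum_i|b_i^Tv|$$
is better than $z$. If $\|z+v\|\le1$ and $e^T(z+v)\ge1/(2d)$, the left side is at least $1/(4d)$ and the right side is at most $\theta\sqrt d=1/(4d)$. We again have a cut as in Theorem 2.4 (iv).

After $O(d^2\log(dR/\delta))$ cuts, the ellipsoid has smaller volume than a ball of radius $\delta$ in the original coordinates. Let $x(u)$ be the best evaluated point. □

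To *visit* $u\in P\cap\mathbb Z^p$ means to compute $x(u)$ with
$$\delta=\min\{1/8,\ \varepsilon/(16L\sqrt d)\}.$$
If $d=0$, a visit is a single evaluation and $x(u)=u$.

A point $y\in P\cap\mathbb Z^p$ is *dominated* if there is a visited point $u$ such that
$$u=\tfrac18y+\tfrac78w,\qquad w\in\operatorname{conv}\{u'\text{ visited}\mid\Psi(x(u'))\le\Psi(x(u))\}.\tag{2}$$
In particular, every visited point is dominated.

**THEOREM 3.3.** *Suppose that every point of $P\cap\mathbb Z^p$ is dominated, and let $\bar x$ be the best of the points $x(u)$. If (P) is feasible with optimal value $f^*$, then $F(\bar x)\le\varepsilon$ and $f(\bar x)\le f^*+\varepsilon$.*

*Proof.* For $d=0$ this follows from Lemma 3.1. Let $d\ge1$ and let $(y,z^*)$ be optimal. There is a ball $U\subset B$ of radius $8\delta$ whose points are all within $16\delta\sqrt d$ of $z^*$. Hence $\Psi(y,z)\le(\varepsilon,f^*+\varepsilon)$ for $z\in U$.

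Take $u$ and $w=\sum\beta_iu_i$ as in (2), and write $\sum\beta_ix(u_i)=(w,\zeta)$. Suppose that $\Psi(x(u))>(\varepsilon,f^*+\varepsilon)$. For $z\in U$, the point
$$\big(u,\tfrac18z+\tfrac78\zeta\big)=\tfrac18(y,z)+\tfrac78\sum_i\beta_ix(u_i)$$
is better than $x(u)$, since otherwise Lemma 3.1 would fail at this point. These points form a ball of radius $\delta$, contrary to Lemma 3.2. Thus $\Psi(\bar x)\le(\varepsilon,f^*+\varepsilon)$. □

We say that such a point $\bar x$ *solves* (P). Note that $F(\bar x)>\varepsilon$ proves (P) infeasible. From now on we work only with the integer variables. Domination is unaffected by moving the origin to an integer point.

### 3.2 A cutting plane from a ranking

A ranking excludes cones, whose complement need not be convex. The next lemma shows that suitably placed cones cover all candidates on one side of a hyperplane.

**LEMMA 3.4.** *Let $D\subset P\cap8\mathbb Z^p$ have at least two points, and let $E$ be the linear space parallel to its affine hull. Suppose that we are given*

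- *a point $c\in\operatorname{conv}D$ with $7c\in8\mathbb Z^p$,*
- *a convex body $Q=-Q$ in $E$,*
- *points $y_1,\dots,y_N\in D$ with $D\subset\bigcup_i(y_i+\frac18Q)$,*
- *a finite set $W$ with $c+\frac14Q\subset\operatorname{conv}W\subset c+\frac12Q$.*

*After visiting the $N$ integer points $u_i=(y_i+7c)/8$, one can find a linear function $\ell$ on $E$ with $\max_Q\ell=1$ such that every $y\in D$ violating*
$$\ell(y-c)\le\tfrac58\tag{3}$$
*is dominated.*

*Proof.* Number the points so that $\Psi(x(u_1))\le\dots\le\Psi(x(u_N))$, and put $H_i=\operatorname{conv}\{y_1,\dots,y_i\}$. Let $r$ be the largest index with $W\not\subset H_r$. It exists because $H_1$ is a single point. Separate a point of $W$ from $H_r$ by a linear function $\ell$, scaled so that $\max_Q\ell=1$. Then
$$\ell(y_i-c)\le\tfrac12\qquad\text{for all }i\le r.$$

If $y\in D$ violates (3), it follows that $y=y_i+v$ for some $i>r$ and $v\in\frac18Q$. Since $i>r$,
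$$c-\tfrac87v\in c+\tfrac14Q\subset H_i.$$
The map $y'\mapsto(y'+7c)/8$ sends this point to
$$w=c-\tfrac17v\in\operatorname{conv}\{u_1,\dots,u_i\}.$$
Finally, $u_i=\frac18y+\frac78w$, which is (2). □

### 3.3 An algorithm with branching

We treat the $8^p$ residue classes modulo 8 separately. For each class we move the origin so that the class becomes $\Lambda=8\mathbb Z^p$. Within an affine subspace spanned by points of $\Lambda$, Theorem 2.4 is applied in lattice coordinates.

---

**Algorithm 3.1** The branching algorithm

Start with $K=P$.

1. Let $D=K\cap\Lambda$. If $|D|\le1$, visit its point, if any, and return. Otherwise replace $K$ by $K\cap\operatorname{aff}D$ and let $k=\dim K$.
2. Find $b'\in b+\frac12K_b$, where $b$ is the barycenter of $K$. Search for a point $c\in\Lambda\cap\frac12(K+b')$.
3. If $c$ exists, apply Lemma 3.4 with $Q=\frac12K_{b'}$, add the cut (3) to $K$, and go to step 1.
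4. Otherwise find $\Pi$ as in Theorem 2.4 (iii). For each $\pi\in\Pi D$, run the algorithm on $K\cap\Pi^{-1}(\pi)$.

---

The set $D$ is never listed. It is accessed by solving integer linear programs.

**THEOREM 3.5.** *Algorithm 3.1, run for all residue classes, can be implemented so that it solves (P) with probability at least $2/3$. The numbers of visits, of comparisons between their results, and of other bit operations are at most $(\log4p)^{O(p)}$ times a polynomial in $\log R$ and the encoding length of $P$.*

*Proof.* By Lemma 3.4, a lattice point is discarded only when it is dominated. By Theorem 3.3, it remains to bound the work.

*Number of cuts.* Since $K_{b'}\supset\frac12K_b$, Theorem 2.4 (i) gives $\operatorname{vol}Q\ge8^{-k}\operatorname{vol}K$. The choice of $c$ gives $c+Q\subset K$. Take $v^*\in Q$ with $\ell(v^*)=1$. The cut removes $c+\frac78v^*+\frac18Q$, whose volume is at least $64^{-k}\operatorname{vol}K$.

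After step 1, the Euclidean volume of $K$ lies between $1/k!$ and $(2R\sqrt p)^k$. The dimension can drop at most $p$ times. Hence one call makes $2^{O(p)}\log R$ cuts.

*Number of calls.* In step 4, a translate of $\frac12K$ has no lattice point, so $\mu=\mu(K)\ge\frac12$. The set $\mu\Pi K$ contains a fundamental domain of $\mathbb Z^j$. Its translates by the points of $\Pi D$ are disjoint and lie in $(1+\mu)\Pi K$. Thus
$$|\Pi D|\le(3\mu)^j\operatorname{vol}(\Pi K)\le(\log4p)^{O(j)}.$$
Each recursive call loses at least $j$ dimensions, so there are $(\log4p)^{O(p)}$ calls in total.

*Data for Lemma 3.4.* The polytope $K'=c+2(K-c)$ contains $K+Q$ and has volume at most $16^k\operatorname{vol}Q$. For the analysis, take a maximal set $A\subset K$ such that the sets $a+\frac1{64}Q$, $a\in A$, are disjoint. Then $|A|\le1024^k$ and $K\subset A+\frac1{32}Q$.

A uniform point of $K'$ falls in a given set $a+\frac1{32}Q$ with probability at least $512^{-k}$. Hence $2^{O(k)}\log(2/\tau)$ samples meet all these sets with probability at least $1-\tau$. In that event the sets $s+\frac1{16}Q$, for the sample points $s$, cover $K$.

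From each of these sets that meets $D$, choose one point $y_i\in D$ by integer programming. Then the sets $y_i+\frac18Q$ cover $D$. Let $W$ consist of the samples in $c+\frac7{16}Q$. We have
$$c+\tfrac38Q\subset W+\tfrac1{16}Q.$$
Comparing support functions gives $c+\frac5{16}Q\subset\operatorname{conv}W$, as required.

*Remaining operations.* Computing $\operatorname{aff}D$ takes polynomially many integer programs. Listing $\Pi D$ by coordinatewise bisection takes polynomially many per element. The tests $W\subset H_i$ in Lemma 3.4 are linear programs.

We choose the separating function from a violated facet inequality or affine-hull equation of the integer polytope $H_r$, which takes polynomial time [8, Chapter 6]. We scale the cut to have integer coefficients and round its right side down, losing no integer point. Each cut then has encoding length polynomial in $p$ and $\log R$.

The same length bound holds for $\operatorname{aff}D$ and a basis of its lattice, because this space is spanned by integer points of the box. Its equations replace the branching equations in step 1. Thus encoding lengths do not accumulate: every $K$ is $P$ intersected with such a space and with $2^{O(p)}\log R$ such cuts.

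Theorem 2.4 (iii) now gives the stated time per call. Finally, repeat the randomized subroutines, aborting runs that exceed their bounds, so that the total failure probability is at most $1/3$. This adds only a polynomial factor. □

### 3.4 An algorithm with singly exponentially many visits

We now remove the branching. The argument has three parts. We define a property of sets of candidates, called stability. We show that a stable subset survives until a $2^{-O(p)}$ fraction of certain residue classes has been exhausted. We then show that Lemma 3.4 makes progress on every stable set.

Let
$$t_j=j(j+1)/2,\qquad q_j=2^{(j+2)^2}.$$
Let $J$ be the least integer with $2^{t_J}\ge p+1$, and put $T=t_J$ and $q=q_J$. Both $2^T$ and $q$ are bounded by a polynomial in $p$.

**DEFINITION 3.6.** Fix $o\in\mathbb Z^p$. A *ladder* in a convex set $K$ is a sequence $x_0,\dots,x_T\in K$ such that
$$x_t\in o+2^{t+3}\mathbb Z^p\quad(0\le t\le T),\qquad x_{t+1}\in\tfrac13x_t+\tfrac23K\quad(0\le t<T).$$
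A finite set $D$ is *stable* if each of its points is the first point of a ladder in $\operatorname{conv}D$.

A union of stable sets is stable. Hence every finite set $V$ has a largest stable subset, possibly empty, which we denote by $\operatorname{core}_oV$.

**LEMMA 3.7.** *Let $\eta=2^{-76p-T}$, and suppose that a finite set $V\subset\mathbb Z^p$ meets $n\ge1$ residue classes modulo $q$. There is an integer point $o\in\operatorname{conv}V$ such that $\operatorname{core}_oV'\ne\emptyset$ whenever $V'\subset V$ meets more than $(1-\eta)n$ classes.*

*Proof.* We construct distributions $\mathbb P_j$, $0\le j\le J$, on lists of $2^{t_j}$ classes met by $V$. All lists in the support of $\mathbb P_j$ will have the same sum modulo $q_j$.

Let $\mathbb P_0$ be uniform on a largest group of classes that agree modulo $q_0=16$. Each class has probability at most $2^{4p}/n$.

Given $\mathbb P_{j-1}$, put $s=2^j$. Let $\rho_i$ be the largest probability of any value, modulo $q_j$, of the total sum of $i$ independent lists. Then
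$$1=\rho_0\ge\rho_1\ge\dots\ge q_j^{-p}.$$
Call $i\ge1$ *good* if $\rho_{i-1}/\rho_i\le q_j^{4p/s}$. Fewer than $s/4$ indices are not good. Since $s/2\le s-1$, there is an $i\in\{1,\dots,s-1\}$ such that both $i$ and $s-i$ are good.

Draw $i$ lists, conditioned on their total sum taking a fixed most likely value. Do the same with $s-i$ lists, and concatenate all $s$ lists. This defines $\mathbb P_j$. In the first group, the marginal distribution of each list is at most $\rho_{i-1}/\rho_i$ times $\mathbb P_{j-1}$. The corresponding bound holds in the second group. Since $\sum_{j\ge1}(j+2)^22^{-j}=18$, each entry under $\mathbb P_J$ equals any given class with probability at most
$$\frac{2^{4p}}n\prod_{j\ge1}q_j^{4p/2^j}=\frac{2^{76p}}n.\tag{4}$$

Take any list in the support of $\mathbb P_J$, represent its classes by points of $V$, and let $o$ be their mean.

Now let $V'$ miss fewer than $\eta n$ classes. By (4) and the union bound, some list in the support of $\mathbb P_J$ uses only classes met by $V'$. Represent these classes by points of $V'$, and let $K$ be their convex hull. We show that the representatives form a stable set.

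The list consists of nested blocks, with $2^{t_j}$ entries in a block of level $j$. Fix an entry $m_0$, and let $m_j$ be the mean of the block of level $j$ containing it. Put $e_j=2^{t_j+2j+3}$. Any two means of level $j$ differ by an element of
$$2^{-t_j}q_j\mathbb Z^p=2^{j+1}e_j\mathbb Z^p.$$
Since $m_{j+1}$ is the average of $2^{j+1}$ such means, $m_{j+1}-m_j\in e_j\mathbb Z^p$. Also $m_J-o\in e_J\mathbb Z^p$. As $m_0$ is an integer point, so is $o$, and
$$m_j\in o+e_j\mathbb Z^p\qquad\text{for all }j.\tag{5}$$

Define $x_T=m_J$ and
$$x_{t_j+i}=m_{j+1}+2^{-i}(m_j-m_{j+1}),\qquad0\le i\le j<J.$$
These points lie in $K$, and $x_0=m_0$. They satisfy the congruences of Definition 3.6 by (5), because $2^{t_j+i+3}$ divides $2^{-i}e_j$.

Let $t=t_j+i$. If $i<j$, then $x_{t+1}=\frac12(x_t+m_{j+1})\in\frac13x_t+\frac23K$. If $i=j$, then
$$x_{t+1}=m_{j+1}=2^{-j-1}m_j+(1-2^{-j-1})m'$$
for some $m'\in K$. Therefore
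$$3x_{t+1}-x_t=2^{-j}m_{j+1}+(2-2^{-j})m'\in2K.$$
Thus the sequence is a ladder. □

Let $D\subset P$ be nonempty and stable with respect to an integer point $o\in P$. Move the origin to $o$, and let $K=\operatorname{conv}D$. We pass to homogeneous coordinates.

Write $\hat x=(x,1)$, and call the last coordinate $h(v)$ of $v\in\mathbb R^{p+1}$ its *height*. Let $\mathcal K$ be the cone generated by $\{\hat y\mid y\in D\}$. Volumes are measured in its linear span, whose dimension we now denote by $k\le p+1$. Write $v\preceq v'$ if $v'-v\in\mathcal K$, and let
$$[0,a]=\{v\mid0\preceq v\preceq a\}.$$

Let $\mathcal S$ consist of all finite sums of vectors $2^{-t}\hat x_t$, where $x_t$ is the point with index $t$ of some ladder in $K$. The first $p$ coordinates of every element of $\mathcal S$ are divisible by 8. Moreover, $\hat y\in\mathcal S$ for all $y\in D$. For $\beta\ge0$ define
$$\Omega_\beta=\Omega_\beta(D)=\bigcup\{[0,a]\mid a\in\mathcal S,\ h(a)\le\beta\}.$$
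This is a finite union of polytopes. If $D'\subset D$ is stable and nonempty, then $\Omega_\beta(D')\subset\Omega_\beta(D)$.

**LEMMA 3.8.** *We have $\Omega_\beta\subset6\,\Omega_{\beta/2+1}$. Furthermore, $\operatorname{vol}\Omega_8>0$ and $|\log\operatorname{vol}\Omega_8|=O(p\log(2pR))$.*

*Proof.* Let $a\in\mathcal S$. In every ladder $\hat x_t\preceq3\hat x_{t+1}$, so
$$2^{-t}\hat x_t\preceq6\cdot2^{-t-1}\hat x_{t+1}.$$
Replace each term of $a$ with $t<T$ by $2^{-t-1}\hat x_{t+1}$. This halves its height.

By Carathéodory's theorem, the sum of the original terms with $t=T$ can be written as $\sum\alpha_i2^{-T}\hat x_T^{(i)}$, with $\alpha_i\ge0$ and at most $p+1$ terms. Replace each $\alpha_i$ by $\lceil\alpha_i/2\rceil$. Rounding up adds at most $(p+1)2^{-T}\le1$ to the height.

We obtain $a'\in\mathcal S$ with $a\preceq6a'$ and $h(a')\le h(a)/2+1$. This proves the inclusion.

Choose $k$ linearly independent vectors $\hat y$ with $y\in D$. Their parallelepiped lies in $\Omega_k$ and has volume at least 1. Applying the inclusion $r=\lceil\log_2k\rceil$ times gives $\Omega_k\subset6^r\Omega_3$. Hence $\operatorname{vol}\Omega_8\ge6^{-rk}$. The upper bound follows because every point of $\Omega_8$ has norm $O(R\sqrt p)$. □

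**LEMMA 3.9.** *Suppose that $|D|\ge2$. After at most $2^{17k}$ visits, every nonempty stable set $D'$ of undominated points of $D$ either has smaller dimension than $D$ or satisfies*
$$\operatorname{vol}\Omega_8(D')\le(1-2^{-14k})\operatorname{vol}\Omega_8(D).$$

*Proof.* We first choose the inner point. Put $\Omega=\Omega_{7/2}$. Lemma 3.8 gives $\Omega_8\subset6\Omega_5\subset36\Omega$. The function
$$s\mapsto\operatorname{vol}\big(\Omega\cap(s-\Omega)\big)$$
has integral $(\operatorname{vol}\Omega)^2$ and vanishes outside $\Omega+\Omega\subset\Omega_7$. Hence its value at some $s\in\Omega_7$ is at least $36^{-2k}\operatorname{vol}\Omega_8$.

Choose $a\in\mathcal S$ with $s\preceq a$ and $h(a)\le7$. All heights in $\mathcal S$ are multiples of $2^{-T}$, so by adding terms with $t=T$ we may assume that $h(a)=7$. The set $I=[0,a]\subset\Omega_8$ contains $\Omega\cap(s-\Omega)$. Thus
$$\operatorname{vol}I\ge36^{-2k}\operatorname{vol}\Omega_8.\tag{6}$$

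Write $a=7\hat c$. Then $7c\in8\mathbb Z^p$, and by (6) the point $c$ is in the relative interior of $K$. Put $Q=K_c$. If $v,v'\in I$ have the same height, then $a\pm(v-v')\in\mathcal K$, and therefore
$$v-v'\in7Q\times\{0\}.\tag{7}$$

Next we cover $D$. Choose a maximal set $y_1,\dots,y_N\in D$ with $y_i-y_j\notin\frac18Q$ for $i\ne j$. The sets $y_i+\frac18Q$ cover $D$. By (7), the sets $\hat y_i+\frac1{56}I$ are disjoint. They lie in $\Omega_8$, because $\hat y_i+a\in\mathcal S$ has height 8. By (6),
$$N\le(56\cdot36^2)^k\le2^{17k}.$$

Apply Lemma 3.4, taking for $W$ the vertices of $c+\frac14Q$. On the span of $\mathcal K$ define the linear function
$$\phi(v,h)=\ell(v-hc)-\tfrac58h.$$
Every undominated $y\in D$ has $\phi(\hat y)\le0$. Consequently,
$$\Omega_8(D')\subset\Omega_8(D)\cap\{\phi\le0\}.$$

It remains to estimate the volume removed. For $(v,h)\in I$ we also have $h\hat c\in I$. Hence (7) gives
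$$\phi(v,h)\ge-7-\tfrac{35}8>-12.$$
Take $v^*\in Q$ with $\ell(v^*)=1$. Since $c\pm v^*\in K$, the vector $a^*=\frac72(c+v^*,1)$ belongs to $I$, and $\phi(a^*)=\frac{21}{16}$. It follows that $\phi>0$ on
$$\tfrac{10}{11}a^*+\tfrac1{11}I\subset I.$$
By (6), this set has volume at least $(11\cdot36^2)^{-k}\operatorname{vol}\Omega_8\ge2^{-14k}\operatorname{vol}\Omega_8$. □

---

**Algorithm 3.2** The residue algorithm

Start with $V=P\cap\mathbb Z^p$.

1. If $V=\emptyset$, return the best point found. Otherwise choose $o$ for $V$ by Lemma 3.7.
2. Let $D=\operatorname{core}_oV$. If $D=\emptyset$, go to step 1.
3. If $D$ has one point, visit it. Otherwise make the visits of Lemma 3.9.
4. Remove all dominated points from $V$ and go to step 2.

---

All choices can be made by finite search. In particular, for $a$ in Lemma 3.9 one may take an element of $\mathcal S$ of height 7 that maximizes $\operatorname{vol}[0,a]$.

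**THEOREM 3.10.** *Algorithm 3.2 solves (P) deterministically with $2^{O(p)}\log R$ visits. For $d=0$ it solves the problem exactly with $2^{O(p)}\log R$ evaluations. For $d\ge1$ the number of evaluations is at most*
$$2^{O(p)}\log R\cdot d^6\log(2d)\,\log\big(dR(1+L/\varepsilon)\big).$$
*All evaluated points belong to $X$.*

*Proof.* While $o$ is fixed, the successive cores are nested. Their dimension drops at most $p$ times. By Lemmas 3.8 and 3.9, there are $2^{O(p)}\log R$ executions of step 3 in each dimension. Each makes $2^{O(p)}$ visits.

When the core becomes empty, Lemma 3.7 shows that the number of classes modulo $q$ met by $V$ has been multiplied by at most $1-\eta$. This number is initially at most $q^p$. Hence at most
$$1+\eta^{-1}p\ln q=2^{O(p)}$$
points $o$ are chosen, a bound that does not depend on $R$.

At termination every point of $P\cap\mathbb Z^p$ is dominated. Theorem 3.3 and Lemma 3.2 complete the proof. □

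## 4 A worst-case example & comparisons

### 4.1 A worst-case example

The following construction adapts the lower bound of [4] for comparisons. It applies even when the function is convex and its exact values are revealed.

**THEOREM 4.1.** *Every deterministic algorithm that minimizes all convex piecewise linear functions on $\{-1,0,1\}^{p-1}\times\{1,\dots,R\}$, using function values on that set, needs at least $3^{p-1}\lfloor\log_2R\rfloor-1$ evaluations in the worst case.*

*Proof.* Put $n=3^{p-1}$ and $\kappa=\lfloor\log_2R\rfloor$. List $\{-1,0,1\}^{p-1}$ lexicographically as $b_1,\dots,b_n$, taking the symbols in the order $0,-1,1$.

For any $i$ and any point $b^*$ in the list, $b_i$ is outside the convex hull of
$$\{b_1,\dots,b_{i-1},b^*\}\setminus\{b_i\}.\tag{8}$$
To see this, suppose that $b_i$ is a convex combination of such points with positive weights. We show, one coordinate at a time, that they all agree with $b_i$. If the next coordinate of $b_i$ is $\pm1$, this follows from extremality. If it is 0, all earlier points in the combination have 0 there, and hence so does $b^*$ if it occurs. This is a contradiction.

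Thus there is an affine function $\sigma_i$, depending on $b^*$, that vanishes at $b_i$ and is at most $-1$ on (8). Let $S$ bound $|\sigma_i(b_j)|$ for all $i$, $j$ and $b^*$. Define
$$c_1=1,\qquad C_i=(2R)^\kappa c_i,\qquad c_{i+1}=(1+S)C_i.$$

For each $i$, an adversary keeps an integer interval $I_i$, initially $\{1,\dots,R\}$, and a list of affine functions of one variable $s$, initially empty. At the $j$th query $(b_i,t)$ with $t\in I_i$, it replaces $I_i$ by the longer of its two parts strictly to the left and right of $t$. It adds the function
$$c_i(2R)^{\kappa-j}\big(1\pm(s-t)\big),$$
choosing the sign so that the function is nonpositive on the new interval. If $j=\kappa$, it also adds the constant $c_i$ and empties $I_i$. Before that, $I_i$ is nonempty.

Every query $(b_i,t)$ is answered by the maximum of the $i$th list at $t$. The answer is at least $c_i$. Later functions are too small to change it, and every function in the list has absolute value at most $C_i$ on $[1,R]$.

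Treat the output of the algorithm as one additional query. If there are fewer than $n\kappa$ queries in total, some interval $I_{i^*}$ still contains a point $t^*$. Put $b^*=b_{i^*}$, and let $f(b,s)$ be the maximum of 0 and all the functions
$$\varphi(s)+C_i\sigma_i(b),\qquad\varphi\text{ in the }i\text{th list},\quad i=1,\dots,n.$$

At a queried point $(b_i,t)$, the later lists contribute at most 0 and the earlier lists at most $c_i$. Hence $f$ agrees with all the answers, which are positive. But $f(b^*,t^*)=0$, so the output is not optimal. □

### 4.2 Comparison to ESH and αECP

ESH needs fractional evaluations and subgradients, while αECP needs subgradients. Algorithms 3.1 and 3.2 need neither. They also need no Slater point and no parameter α. Their inner point $c$ is an inner point of the current search region, and it need not satisfy the nonlinear constraints.

Doing without subgradients has a price. By Theorem 4.1, the factor $p2^p$ that is attainable with subgradients [3] must grow to at least the order $3^p$. By Theorem 3.10, it remains singly exponential, and the dependence on the range of the variables in a pure integer problem remains logarithmic.

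## 5 Concluding remarks

We have shown that f°-pseudoconvex MINLP problems of the form (P) can be solved by ranking only points that satisfy the integrality requirements. The solution is exact for pure integer problems. With continuous variables it is accurate to a given tolerance, provided that a Lipschitz constant is known. One randomized algorithm has the factor $(\log4p)^{O(p)}$ in its running time. Another, deterministic, algorithm visits $2^{O(p)}\log R$ integer assignments.

The results are theoretical, and we have made no numerical experiments. Our proof of Theorem 3.10 gives the base $2^{107}$, whereas the lower bound has the base 3. The optimal base is not determined here.

We also do not obtain both bounds with one algorithm. A singly exponential algorithm for integer programming has recently been announced [20]. Using it only as a subroutine would not remove the factor $(\log4p)^{O(p)}$ from Theorem 3.5, since that factor also counts the branches. Whether singly exponential running time is possible from rankings alone is left open.
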